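# Well-Conditioned Generalized Variational Inequalities on Thin Boxes Are as Hard as Following a Verifiable Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for generalized variational inequalities invert an inner operator $\phi:C\to C$ at every step. We determine the complexity of this step when $\phi$ is a piecewise affine bijection of a box $C\subset\mathbb R^n$. Even with condition number $O(n^5)$, halving the residual once is polynomial-time equivalent to the Sink-of-Verifiable-Line problem. It is also equivalent to the exact inversion of arbitrarily ill-conditioned piecewise affine bijections of boxes. As a consequence, randomized and quantum algorithms need $2^{\Omega(\sqrt n)}$ evaluations of $\phi$. The hard boxes have sides of very different lengths, and $\phi$ is evaluated only on $C$.

*2020 Mathematics Subject Classification.* 49J40; 65K15; 68Q17; 90C60.

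*Keywords.* Generalized variational inequality, Bi-Lipschitz bijection, Oracle complexity, Sink-of-Verifiable-Line.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:C\to H$ and $\phi:C\to C$. The generalized variational inequality of Noor [14] asks for $x^\dagger\in C$ with

$$\langle f(x^\dagger),\phi(x)-\phi(x^\dagger)\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Yao and Postolache [17] also require that $\phi(x^\dagger)$ solve the equilibrium problem of a pseudomonotone bifunction $g$. Their strong convergence theorem assumes that $f$ is inverse strongly $\phi$-monotone and that $\phi$ is weakly continuous, onto and $\omega$-strongly monotone. Their estimates use the last property only through

$$\|\phi(x)-\phi(x')\|\ge\omega\|x-x'\|,\quad\forall x,x'\in C.\tag{2}$$

**Definition 1.1.** *A bijection $\phi:C\to C$ is bi-Lipschitz if it is Lipschitz and satisfies (2) for some $\omega>0$. Its condition number is $\kappa(\phi)=\operatorname{Lip}(\phi)\operatorname{Lip}(\phi^{-1})$.*

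Each iteration in [17] ends with an equation

$$\phi(x)=y,\quad x\in C.\tag{3}$$

**Remark 1.2.** *If $\phi$ is onto, $\omega$-strongly monotone and $\ell$-Lipschitz, then $x\mapsto proj_C[x-\omega\ell^{-2}(\phi(x)-y)]$ is a contraction with factor $(1-\omega^2/\ell^2)^{1/2}$. So (3) is easy, whatever the dimension and the shape of $C$.*

Similar inner problems occur in warped proximal methods, in the theory of monotone pairs and in hidden monotone problems ([5, 6, 12]). In [12], Lipschitz bounds for the inner operator and its inverse give linear rates for strongly monotone pairs, and the authors raise the question of avoiding the inversion. It is therefore natural to ask whether good conditioning can replace monotonicity in Remark 1.2.

We study the simplest case. Let $C=\prod_{i=1}^n[0,c_i]$ be a box in Euclidean space, with all $c_i>0$, and take $f=\phi$ and $g=0$. Then $f$ is $1$-inverse strongly $\phi$-monotone. For a bi-Lipschitz bijection $\phi$, all hypotheses of [17] hold with (2) in place of strong monotonicity. The only solution of (1) is $\phi^{-1}(0)$, and the natural residual $\|\phi(x)-proj_C[\phi(x)-f(x)]\|$ equals $\|\phi(x)\|$. We ask only for $x\in C$ with

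$$\|\phi(x)\|\le\tfrac12\|\phi(0)\|.\tag{4}$$

We prove two results.

- For piecewise affine $\phi$ with $\kappa(\phi)=O(n^5)$, problem (4) is polynomial-time equivalent to Sink-of-Verifiable-Line, and to solving (3) exactly for piecewise affine $\phi$ with no bound on $\kappa(\phi)$ (Theorem 3.6).
- In dimension $n$ and with condition number at most $\kappa$, randomized and quantum algorithms need $\exp(\Omega(\min\{n^{1/2},\kappa^{1/10}\}))$ evaluations to solve (4) on a suitable box (Theorem 3.7).

The ratio of the longest to the shortest side of our boxes is $\exp(O(\sqrt n\log n))$, and the proof depends on this thinness. We claim no lower bound for cubes, for $C=\mathbb R^n$, or for bounded $\kappa$.

The closest earlier lower bounds concern other problems. Those for Brouwer fixed points ([8, 15]) use non-injective residual maps. Hubáček and Yogev [9] encode verifiable lines in continuous local search at exponentially small accuracy. Kornowski and Shamir [11] hide the descent direction of a scalar Lipschitz function. We also hide a descent direction, but the other $n-1$ coordinates must complete the function to a well-conditioned bijection without revealing it.

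Several ingredients are classical. We store checkpoints by recursive bisection, as in [1, 2, 4, 9]. Planar maps that turn corners, composed along ever shorter sides, are familiar from the homogeneity of the Hilbert cube [13]. Our converse reduction uses Katzenelson's path following [10].

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $\Delta a$ for the difference between the values of a quantity $a$ at two inputs. Constants in $O(\cdot)$ are absolute. We consider three search problems, each with a promise on its input.

**SVL** (Sink-of-Verifiable-Line, [1, 4]). The input consists of $m\ge1$ in unary, a word $s_0\in\{0,1\}^d$, and Boolean circuits $S$ and $V$. Put $s_{k+1}=S(k,s_k)$. The promise is that, for $0\le k\le2^m$, we have $V(k,w)=1$ if and only if $w=s_k$. The task is to find $s_{2^m}$. This form is equivalent to the usual one by padding and by appending $k$ to the word.

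**INVERT.** The input consists of a rational box $C$, a rational $y\in C$, an integer $\nu$ in unary, and a program for a map $\phi:C\to C$. The promise has three parts:

- $\phi$ is a continuous bijection;
- at each point, $\phi$ agrees with some affine map whose coefficients are rationals of bit length at most $\nu$;
- the program evaluates $\phi$ at a rational point of bit length $l$ in at most $\nu l^3$ steps.

The task is to find $\phi^{-1}(y)$ exactly.

**HALVE.** The input and promise are those of INVERT with $y=0$. In addition $\kappa(\phi)\le c_0n^5$, where $c_0$ is a sufficiently large absolute constant. The task is to find a rational $x\in C$ satisfying (4).

A *reduction* is a pair of polynomial-time maps. The first sends each valid input of one problem to a valid input of the other. The second recovers a solution of the former from any solution of the latter.

**Lemma 2.1.** *If a convex set is covered by finitely many closed subsets and a map is $K$-Lipschitz on each of them, then the map is $K$-Lipschitz.*

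*Proof.* Move along a segment. Unless the current point is the endpoint, some member of the cover contains both it and a later point. Jump to the last point of the segment in that member. No member is used twice, so we may add the finitely many estimates. □

The next map is the basic building block. Its second output does not depend on $u$ when $u$ is small compared with $h$. Changes in $h$ pass through it, in both directions, with almost no amplification.

**Lemma 2.2.** *Let $0<r\le\delta\le1/2$ and $0\le\lambda\le r$. Define $G_\lambda(u,h)=(u',h')$ on $[0,2r]\times[0,1]$ by*

$$h'=h+\big(\lambda-\max\{u,\delta h\}\big)_+,\qquad u'=\min\big\{u,\ 2\big(u-(\lambda-h')_+\big)\big\}.$$

*(i) $G_\lambda$ is a bijection of this rectangle, and $G_0$ is the identity. Moreover $h\le h'\le h+\lambda$ and $u+h'\ge\lambda$.*

*(ii) If $u\le\delta h$, then $u'=u$ and $h'=h+(\lambda-\delta h)_+$.*

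*(iii) For any two triples $(u,h,\lambda)$,*

$$|\Delta h'|\le|\Delta h|+|\Delta u|+|\Delta\lambda|,\qquad|\Delta u'|\le2(|\Delta u|+|\Delta\lambda|+|\Delta h'|),\tag{5}$$

$$\max\{|\Delta u|,|\Delta h|\}\le\frac{|\Delta h'|+|\Delta u'|+|\Delta\lambda|}{1-\delta}.\tag{6}$$

*Proof.* For fixed $u$, the map $h\mapsto h'$ has slopes in $\{1-\delta,1\}$ and increases from $(\lambda-u)_+$ to $1$. Thus $(u,h)\mapsto(u,h')$ is a bijection onto the part of the rectangle where $u\ge(\lambda-h')_+$. For fixed $h'$, the map $u\mapsto u'$ is strictly increasing from $[(\lambda-h')_+,2r]$ onto $[0,2r]$, because $\lambda\le r$. This gives (i) and (5). In (ii) we have $h'\ge\lambda$, and so $u'=u$.

To prove (6), write $h'=\max\{h,\min\{h+\lambda-u,(1-\delta)h+\lambda\}\}$. Inverting the two increasing maps gives

$$u=\max\Big\{u',\frac{u'}2+(\lambda-h')_+\Big\},\qquad h=\min\Big\{h',\max\Big\{h'-\lambda+u,\frac{h'-\lambda}{1-\delta}\Big\}\Big\}.$$

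Here $h'-\lambda+u=\max\{h'-\lambda+u',\ u'/2+(h'-\lambda)_+\}$. Every expression inside these maxima and minima is $(1-\delta)^{-1}$-Lipschitz in each of $h'$, $u'$ and $\lambda$, which proves (6). □

The second map is a change of coordinates on a cube. Its first coordinate is tiny unless the point spells a given word.

**Lemma 2.3.** *Let $0<\varepsilon\le1/4$ and $w\in\{0,1\}^d$. There is a piecewise affine bijection $\Phi_w:x=(v,\xi)\mapsto(u,p)$ of $[0,1]\times[0,1]^d$ such that:*

*(i) if $v=0$, then $u=0$;*

*(ii) if $u>2\varepsilon$, then $\|\xi-w\|_\infty<1/2$;*

*(iii) for any two points,*

$$|\Delta u|\le5\|\Delta x\|_\infty,\quad\|\Delta p\|_\infty\le\frac{24}\varepsilon\|\Delta x\|_\infty,\quad\|\Delta x\|_\infty\le\frac5\varepsilon|\Delta u|+5\|\Delta p\|_\infty.\tag{7}$$

*Proof.* Put $z_j=|\xi_j-w_j|$, which is $\xi_j$ or $1-\xi_j$, and put $\mu=\max_jz_j$. Let

$$\alpha(\mu)=\min\{1,\max\{2-4\mu,\ \varepsilon(2-\mu)\}\},\qquad\theta(u)=\min\Big\{1,\max\Big\{\frac{2-u}4,\ 2-\frac u\varepsilon\Big\}\Big\}.$$

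On $[0,1]$, the function $\alpha$ is $4$-Lipschitz with values in $[\varepsilon,1]$, and $\theta$ is $\varepsilon^{-1}$-Lipschitz with values in $[1/4,1]$. Also, $u\le\alpha(\mu)$ if and only if $\mu\le\theta(u)$. Define

$$u=\max\{\varepsilon v,\ v-1+\alpha(\mu)\},\qquad p_j=\max\{z_j,\ 1-4(\theta(u)-z_j)\}.$$

For fixed $z$, the value $u$ increases strictly from $0$ to $\alpha(\mu)$. Hence $(v,\xi)\mapsto(u,z)$ is a bijection onto $\{0\le u\le1,\ 0\le z_j\le\theta(u)\}$. For fixed $u$, the map $z_j\mapsto p_j$ is strictly increasing from $[0,\theta(u)]$ onto $[0,1]$. So $\Phi_w$ is a bijection, with inverse

$$z_j=\min\{p_j,\ \theta(u)-(1-p_j)/4\},\qquad v=\min\{u/\varepsilon,\ u+1-\alpha(\mu)\}.$$

These formulas give (i) and (iii). If $\mu\ge1/2$, then $u\le\alpha(\mu)\le2\varepsilon$, which gives (ii). □

The last lemma is an instance of the hybrid argument of [3].

**Lemma 2.4.** *Let $N=2^m$ and $d=3m$. Let $s_0=s_{N+1}=0$, and let $s_1,\dots,s_N$ be independent and uniform in $\{0,1\}^d$. For $0\le k\le N$, let $\mathcal O(k,w)=(1,s_{k+1})$ if $w=s_k$, and $\mathcal O(k,w)=0$ otherwise. A randomized or quantum algorithm making $q<N$ calls to $\mathcal O$ outputs $s_N$ with probability at most $2^{2-m}$.*

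*Proof.* Let $\mathcal O_t$ agree with $\mathcal O$ for $k<t$ and vanish for $k\ge t$. It depends only on $s_1,\dots,s_t$. Consider the truncated run in which call $t$ goes to $\mathcal O_t$. Its state before call $t$ is independent of $s_t,\dots,s_N$, and its output is independent of $s_N$. The oracles $\mathcal O$ and $\mathcal O_t$ differ only at the pairs $(k,s_k)$ with $k\ge t$.

In the randomized case, call $t$ of the truncated run is such a pair with probability at most $2^{-d}$. The true run therefore succeeds with probability at most $(q+1)2^{-d}$.

In the quantum case, the component on these pairs has expected squared norm at most $2^{-d}$. By telescoping and unitarity, the true and truncated final states are at root mean square distance at most $2q\,2^{-d/2}$. The success probability is thus at most $(2q+1)^22^{-d}\le2^{2-m}$. □

## 3. Main results

Fix a line $s_0,\dots,s_{2^m}\in\{0,1\}^d$ with successor $S$ and verifier $V$. We use the following data.

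(A1): $L=2m+1$, and $\delta$ is the power of two in $\big(\frac1{16L},\frac1{8L}\big]$.

(A2): $r_i=(\delta/8)^i$ for $i\ge1$, and $\varepsilon=\delta^3/1024$. Thus $\delta r_i/4=2r_{i+1}$ and $4\varepsilon r_i=\delta r_{i+2}/4$.

(A3): $C=[0,1]\times\prod_{i=1}^L[0,2r_i]^{d+1}$, of dimension $n=1+L(d+1)$.

Write points of $C$ as $x=(h,x_1,\dots,x_L)$, and call $x_i$ the $i$-th *block*. Its *word* is obtained by rounding the last $d$ coordinates of $x_i/(2r_i)$, with ties rounded down. Put $\Phi_{i,w}(x_i)=2r_i\Phi_w(x_i/(2r_i))$. This rescaling preserves (7).

Odd blocks are meant to hold the ends of nested stretches of the line, and even blocks their midpoints. The coordinate $h$ collects a penalty for each block that lacks its word. A missing word influences the output only if the penalty from the smaller blocks is tiny, and then one of those blocks already holds that word.

**Algorithm 3.1** (definition of $\phi$). *Let $x=(h,x_1,\dots,x_L)\in C$.*

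*Step 1. For $i=1,\dots,L$ in turn, set*

$$a_i=\sum_{2j<i}b_j2^{m-j},\qquad k_i=a_i+2^{m-\lfloor i/2\rfloor},\qquad(u_i,p_i)=\Phi_{i,s_{k_i}}(x_i).$$

*If $i=2j$, set $b_j=1$ when $u_i\ge r_i/2$, and $b_j=0$ otherwise.*

*Step 2. For $i=1,\dots,L$, with $\min\emptyset=+\infty$, set*

$$D_i=\delta\min_{2j<i}|u_{2j}-r_{2j}/2|,\qquad\lambda_i=\min\{r_i,(D_i-r_i)_+\}.$$

*Step 3. Set $h_L=h$. For $i=L,\dots,1$ in turn, set*

$$(u_i',h_{i-1})=G_{\lambda_i}(u_i,h_i),\qquad x_i'=\Phi_{i,s_{k_i}}^{-1}(u_i',p_i).$$

*Step 4. Set $\phi(x)=(h_0,x_1',\dots,x_L')$.*

We call block $i$ *correct* if its word is $s_{k_i}$.

**Remark 3.2.** *The definitions give the following facts.*

*(i) We have $1\le k_i\le2^m$, $k_1=2^m$ and $k_L=a_L+1$. If $b_j=0$, then $k_{2j+1}=k_{2j}$. If $b_j=1$, then $k_{2j+1}=k_{2j-1}$.*

*(ii) Either $a_L=0$, or $a_L=k_{2j}$ for the largest $j$ with $b_j=1$.*

*(iii) By Lemma 2.3(ii), a block that is not correct satisfies*

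$$u_i\le\delta r_{i+2}/4<r_i/4.\tag{8}$$

*(iv) By Lemma 2.2(i), $h_L\le\dots\le h_0$ and*

$$u_i+h_{i-1}\ge\lambda_i.\tag{9}$$

**Proposition 3.3.** *The map $\phi$ is a continuous piecewise affine bijection of $C$, and $\kappa(\phi)=O(nm^8)$.*

*Proof.* Let $(h_0,x_1',\dots,x_L')\in C$, and suppose that $x_1,\dots,x_{i-1}$ and $h_{i-1}$ have been determined. They fix $k_i$ and $\lambda_i$. The equations

$$(u_i',p_i)=\Phi_{i,s_{k_i}}(x_i'),\quad(u_i,h_i)=G_{\lambda_i}^{-1}(u_i',h_{i-1}),\quad x_i=\Phi_{i,s_{k_i}}^{-1}(u_i,p_i)$$

then determine $x_i$ and $h_i$. By induction there is exactly one preimage.

For $\beta\in\{0,1\}^m$, let $\phi_\beta$ be given by Algorithm 3.1 with every $b_j$ replaced by the constant $\beta_j$. This map is continuous and piecewise affine, and it is a bijection by the same argument. We estimate it first, using

$$|\Delta\lambda_i|\le\delta\max_{l<i}|\Delta u_l|,\qquad\Delta\lambda_1=0.\tag{10}$$

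Take two inputs at distance $e$ in the maximum norm. By (7) and (10), $|\Delta u_i|\le5e$, $\|\Delta p_i\|_\infty\le24e/\varepsilon$ and $|\Delta\lambda_i|\le e$. By (5), $|\Delta h_i|\le(6L+1)e$ and $|\Delta u_i'|=O(Le)$. By (7) again, the outputs are at distance $O(Le/\varepsilon)$.

Conversely, take two outputs at distance $e$. Then $|\Delta u_i'|\le5e$ and $\|\Delta p_i\|_\infty\le24e/\varepsilon$. Put $E_0=e$ and $E_i=\max\{E_{i-1},|\Delta u_i|,|\Delta h_i|\}$. From (6) and (10),

$$E_i\le\frac{(1+\delta)E_{i-1}+5e}{1-\delta}.$$

Since $\delta L\le1/8$, this gives $E_L=O(Le)$. By (7), the inputs are at distance $O(Le/\varepsilon)$.

As $L/\varepsilon=O(m^4)$, both $\phi_\beta$ and $\phi_\beta^{-1}$ are $O(\sqrt n\,m^4)$-Lipschitz in the Euclidean norm.

Let $C_\beta$ be the set of points at which the computation of $\phi_\beta$ gives $u_{2j}\ge r_{2j}/2$ whenever $\beta_j=1$, and $u_{2j}\le r_{2j}/2$ whenever $\beta_j=0$. These compact sets cover $C$. We claim that $\phi=\phi_\beta$ on $C_\beta$.

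This is clear if $b=\beta$. Otherwise let $j$ be the first index with $b_j\ne\beta_j$. The two computations have the same $k_i,u_i,p_i,\lambda_i$ for $i\le2j$, and necessarily $u_{2j}=r_{2j}/2$. Hence $\lambda_i=0$ for all $i>2j$ in both. So both leave these blocks unchanged and have $h_{2j}=h$, and their remaining steps coincide.

Lemma 2.1, applied to the covers $\{C_\beta\}$ and $\{\phi_\beta(C_\beta)\}$, now gives the same Lipschitz bounds for $\phi$ and $\phi^{-1}$. □

Algorithm 3.1 refers to words far along the line. We show next that $\phi(x)$ can be computed without searching for them.

**Proposition 3.4.** *(i) Given $s_0$, the value $\phi(x)$ can be computed at any $x\in C$ with $L$ calls to $V$, one call to $S$ at a pair $(k,s_k)$, and polynomially many additions, subtractions, comparisons and multiplications by powers of two.*

*(ii) If $x$ satisfies (4), then the word of its first block is $s_{2^m}$.*

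*Proof.* We begin with a claim.

*Claim.* Suppose that $i<L$, block $i$ is not correct, $\lambda_i>0$ and $h_i<r_{i+2}/4$. Then some block $l\in\{i+1,i+2\}$ is correct and has $k_l=k_i$.

Since $\lambda_i>0$, we have $D_i>r_i$. There are two cases.

Case 1: $i=2j$. By (8), $b_j=0$ and $|u_i-r_i/2|\ge r_i/4$. Hence $D_{i+1}\ge2r_{i+1}$ and $\lambda_{i+1}=r_{i+1}$. By (9), $u_{i+1}\ge3r_{i+1}/4$, so block $i+1$ is correct by (8). Remark 3.2(i) gives $k_{i+1}=k_i$.

Case 2: $i=2j-1$. Now $D_{i+1}=D_i\ge2r_{i+1}$, so again $\lambda_{i+1}=r_{i+1}$ and $u_{i+1}\ge3r_{i+1}/4$. Therefore $b_j=1$, $D_{i+2}\ge2r_{i+2}$ and $\lambda_{i+2}=r_{i+2}$. Since $h_{i+1}\le h_i<r_{i+2}/4$, inequality (9) gives $u_{i+2}\ge3r_{i+2}/4$. So block $i+2$ is correct, and $k_{i+2}=k_i$. This proves the claim.

(i) First run through $i=1,\dots,L$. Compute $k_i$ from the earlier bits, and use $V$ to test whether block $i$ is correct. If it is, record $s_{k_i}$ and compute $u_i$.

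If an even block $i=2j$ is not correct, then $b_j=0$. The value $u_i$ is unknown, but by (8),

$$\delta|u_i-r_i/2|\ge2r_l\quad\text{for all }l>i.$$

Since $\lambda_l$ depends only on $\min\{D_l,2r_l\}$, this term may be omitted from $D_l$. Thus we obtain every $k_i$ and $\lambda_i$.

By Remark 3.2(ii) and (8), the word $s_{a_L}$ is $s_0$ or has been recorded. One call to $S$ gives $s_{k_L}$, which we record too.

Now run through $i=L,\dots,1$, with $h_i$ known.

- If $\lambda_i=0$, then $x_i'=x_i$ and $h_{i-1}=h_i$.
- If $s_{k_i}$ has been recorded, apply the formulas of Algorithm 3.1.
- Otherwise the claim gives $h_i\ge r_{i+2}/4$, so $u_i\le\delta h_i$ by (8). Lemma 2.2(ii) yields $x_i'=x_i$ and $h_{i-1}=h_i+(\lambda_i-\delta h_i)_+$.

None of these cases uses an unknown word.

(ii) At $x=0$ every $u_i$ is zero. By Lemma 2.2, every $x_i'$ is zero and $h_0\le\sum_ir_i\le3r_1/2$. Hence a point satisfying (4) has $h_0\le3r_1/4$. Since $\lambda_1=r_1$, inequality (9) gives $u_1\ge r_1/4$. By (8) the first block is correct, and $k_1=2^m$. □

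**Proposition 3.5.** *INVERT reduces to SVL.*

*Proof.* Consider any valid input $(C,y,\nu,\phi)$. Call a rational object *short* if its bit length is bounded by a fixed polynomial in the input size. The polynomial may grow from one step of the proof to the next. Solving short linear systems gives short results [16]. The finite families below serve only the analysis; the reduction needs just the bounds on their bit lengths.

*The affine pieces.* Let $\mathcal A$ be the set of affine maps allowed by the promise, and let $\mathcal B$ be the set of inverses of its invertible members. The sets $\phi(\{\phi=A\})$, $A\in\mathcal A$, are compact and cover $C$. Those with $A$ singular are nowhere dense, so the others already cover $C$. Thus $\psi=\phi^{-1}$ agrees at each point with a member of $\mathcal B$. By Lemma 2.1, $\phi$ and $\psi$ are $K$-Lipschitz for a short $K$.

Choose a finite set $\mathcal H$ of short hyperplanes, including the facet hyperplanes of $C$, such that distinct members of $\mathcal B$ agree only on $\bigcup\mathcal H$. On each component of $C\setminus\bigcup\mathcal H$, the map $\psi$ is a single member of $\mathcal B$.

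*A generic segment.* For any two distinct intersecting members of $\mathcal H$, choose a short hyperplane containing their intersection and $y$. Let $\mathcal H'$ consist of these hyperplanes and those of $\mathcal H$.

A nonzero integer polynomial with coefficients of modulus at most $2^q$ has no root in $(0,2^{-q-1}]$. So for a small enough short $\tau>0$, the point $x^0=(\tau,\tau^2,\dots,\tau^n)$ lies in $C$ and on no hyperplane $B(P)$ with $B\in\mathcal B$ and $P\in\mathcal H'$. Hence $y^0=\phi(x^0)\notin\bigcup\mathcal H'$.

Put $y(t)=(1-t)y^0+ty$. For $0\le t<1$, this point is interior to $C$. It lies on at most one member of $\mathcal H$, since otherwise a member of $\mathcal H'$ would contain $y(t)$ and $y$, and hence $y^0$. Each member of $\mathcal H$ is met for at most one $t$, which is short. We can therefore fix a short $t^*\in(0,1)$ such that none is met for $t\in[t^*,1)$.

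Let $\ell_1=0$ and $\ell_2=0$ be short equations of two distinct members of $\mathcal H$. The minimum of $|\ell_1(y(t))|+|\ell_2(y(t))|$ over $[0,t^*]$ is positive and short. Consequently there is a short $\sigma>0$ such that, for every $t\in[0,t^*]$, the open ball $U$ of radius $3K\sigma$ about $y(t)$ lies in $C$ and meets at most one member of $\mathcal H$.

*Local inversion.* Let $x=\psi(y(t))$ with $t\in[0,t^*]$, and let $W$ be the open ball of radius $3\sigma$ about $x$. Then $W\cap C\subset\psi(U)$, and $\psi(U)$ is open by invariance of domain. So $W$ misses $\partial C$ and lies in $C$.

If $P\in\mathcal H$ meets $U$, then by continuity $\psi$ agrees on $P\cap U$ with one $B\in\mathcal B$, and we put $P'=B(P)$. Otherwise let $P'$ be any hyperplane. Each component of $W\setminus P'$ is mapped into one component of $C\setminus\bigcup\mathcal H$. So $\phi$ is an invertible affine map on it.

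For each of the $2n$ points $z=x\pm\sigma e_i$, compute the affine map that interpolates $\phi$ at

$$z,\quad z+\frac\sigma{4n}e_1,\quad\dots,\quad z+\frac\sigma{4n}e_n.$$

Let $\|x'-x\|\le\sigma/(4n)$, and take an open side of $P'$ whose closure contains $x'$. Its inward unit normal has inner product at least $1/n$ with some $\pm e_i$. The corresponding simplex lies in $W$ and on that side. Its interpolant $A$ is therefore invertible and satisfies $A(x')=\phi(x')$.

Thus $x'$ can be computed from $x$ and $\phi(x')$. We apply the inverse of each invertible interpolant to $\phi(x')$, and test the candidates that lie in $C$.

*The line.* Choose a polynomially bounded $m$ with $2^{-m}K\operatorname{diam}C\le\sigma/(4n)$. The points $\psi(y(k2^{-m}t^*))$, $0\le k\le2^m$, are short. Let $s_k$ be their canonical encodings in lowest terms, padded to a common length. The word $s_0$ encodes $x^0$.

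The circuit $V$ checks that $w$ canonically encodes a point of $C$ with image $y(k2^{-m}t^*)$. By injectivity only $s_k$ passes. The circuit $S$ performs the local inversion above. Both circuits can be built in polynomial time.

Finally, $y(t^*)$ lies in a component of $C\setminus\bigcup\mathcal H$ whose closure contains $y$. Let $\psi=B$ on that component. Then $\phi=B^{-1}$ near the point encoded by $s_{2^m}$, so $B^{-1}$ is among the interpolants computed there. Testing the candidates for $y$ yields $B(y)=\phi^{-1}(y)$. □

**Theorem 3.6.** *The promise problems HALVE, INVERT and SVL are equivalent under polynomial-time reductions.*

*Proof.* HALVE reduces to INVERT because $\phi^{-1}(0)$ satisfies (4). INVERT reduces to SVL by Proposition 3.5.

Given an input of SVL, pad its words so that $d\ge m$, and form $C$ and $\phi$ by (A1)–(A3) and Algorithm 3.1. Then $m^2\le n$, so Proposition 3.3 gives $\kappa(\phi)\le c_0n^5$.

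Each $\phi_\beta$ is built from polynomially many sums, differences, maxima, minima and multiplications by dyadic constants of polynomial bit length. Its affine pieces therefore have polynomial bit length. Proposition 3.4(i) supplies the evaluation program. After the input coordinates are brought to a common denominator, it meets the time bound with a polynomial $\nu$.

We have thus produced a valid input of HALVE. By Proposition 3.4(ii), each of its solutions reveals $s_{2^m}$. □

**Theorem 3.7.** *Let $m\ge4$, $d=3m$ and $n=1+(2m+1)(3m+1)$, and let $C$ be the box in (A3). There is a probability distribution on piecewise affine bijections $\phi:C\to C$ with $\kappa(\phi)=O(m^{10})$ that has the following property. Every randomized or quantum algorithm that evaluates $\phi$ on $C$ fewer than $2^m/(4m+4)$ times finds a point satisfying (4) with probability at most $2^{2-m}$.*

*Consequently, for all sufficiently large $n$ and $\kappa$, there is a box in $\mathbb R^n$ on which solving (4) with probability at least $1/2$, for every bijection of condition number at most $\kappa$, requires*

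$$\exp\big(c\min\{n^{1/2},\kappa^{1/10}\}\big)$$

*evaluations. Here $c>0$ is an absolute constant.*

In this statement, randomized algorithms may query arbitrary real points of $C$ and receive exact answers. Quantum algorithms may query superpositions of rational points of any fixed bit length.

*Proof.* Apply Algorithm 3.1 to the random line of Lemma 2.4. The box does not depend on the line, and Proposition 3.3 bounds $\kappa(\phi)$.

By Proposition 3.4(i), one evaluation of $\phi$ is simulated by $L+1=2m+2$ calls to $\mathcal O$. A quantum evaluation takes $4m+4$ calls, since the workspace must be uncomputed. The whole simulation makes fewer than $2^m$ calls. By Proposition 3.4(ii), success reveals $s_{2^m}$, so Lemma 2.4 gives the first assertion.

For the second, take $m=\lfloor c'\min\{n^{1/2},\kappa^{1/10}\}\rfloor$ with a small absolute $c'>0$. Fill the remaining dimensions with unit intervals on which $\phi$ acts as the identity. This preserves the bound on the condition number, and a solution of (4) for the enlarged map projects to one for the original map. □

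**Remark 3.8.** *(i) SVL is equivalent to the promise version of Unique End of Potential Line [7]. One direction is the pebbling reduction used in [7, 9]. For the other, let $s_k$ be the last vertex of the line whose potential is at most $k$. Thus HALVE is complete for the class PromiseUEOPL of [7]. By the containments proved there, a polynomial-time algorithm for HALVE would solve P-matrix linear complementarity problems, parity games and simple stochastic games in polynomial time.*

*(ii) On the boxes in the first part of Theorem 3.7, the exponent is optimal up to a logarithmic factor. By (9), $\|\phi(0)\|\ge r_1$, so a grid of mesh $n^{-O(1)}$ contains a solution of (4). Only $O(1)$ blocks have sides longer than this mesh. The grid therefore has $\exp(O(\sqrt n\log n))$ points.*

## References

[1] T. Abbot, D. Kane, P. Valiant, *On algorithms for Nash equilibria*, manuscript, 2004.

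[2] C. H. Bennett, *Time/space trade-offs for reversible computation*, SIAM J. Comput., **18**(1989), 766–776.

[3] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput., **26**(1997), 1510–1523.

[4] N. Bitansky, O. Paneth, A. Rosen, *On the cryptographic hardness of finding a Nash equilibrium*, Proc. FOCS, 2015, 1480–1498.

[5] M. N. Bùi, P. L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl., **491**(2020), Art. ID 124315.

[6] R. D'Orazio, D. Vucetic, Z. Liu, J. L. Kim, I. Mitliagkas, G. Gidel, *Solving hidden monotone variational inequalities with surrogate losses*, arXiv:2411.05228.

[7] J. Fearnley, S. Gordon, R. Mehta, R. Savani, *Unique end of potential line*, J. Comput. System Sci., **114**(2020), 1–35.

[8] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, **5**(1989), 379–416.

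[9] P. Hubáček, E. Yogev, *Hardness of continuous local search: query complexity and cryptographic lower bounds*, SIAM J. Comput., **49**(2020), 1128–1172.

[10] J. Katzenelson, *An algorithm for solving nonlinear resistor networks*, Bell System Tech. J., **44**(1965), 1605–1620.

[11] G. Kornowski, O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res., **23**(2022), No. 314.

[12] B. K. Le, M. N. Dao, M. Théra, *Solving non-monotone inclusions using monotonicity of pairs of operators*, arXiv:2501.13637.

[13] J. van Mill, *Infinite-Dimensional Topology: Prerequisites and Introduction*, North-Holland, 1989.

[14] M. A. Noor, *General variational inequalities*, Appl. Math. Lett., **1**(1988), 119–121.

[15] A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, Proc. FOCS, 2016, 258–265.

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

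[17] Z. Yao, M. Postolache, *Algorithmic approach to the solution of pseudomonotone equilibrium problems and generalized variational inequalities*, Filomat, **36**(2022), 3969–3980.
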